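\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Interpolation with a small margin:\\
Sharp thresholds for two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many randomly labeled Gaussian points in $\R^d$ can a two-layer network with
$m$ neurons and bounded weights separate with margin $\kappa$? As an application
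of their outer bounds for projection pursuit, Montanari and Zhou showed that for
a $1$-Lipschitz activation the answer is asymptotically at most $2md/\kappa^2$.

We determine how far this bound can be improved at small margin. The factor
$2/\kappa^2$ can be replaced by $(1+o(1))\log_2(1/\kappa)$, and the constant $1$
is optimal. We also find the threshold of individual activations. For a spline of
degree $p$, wide networks interpolate
\[
\Big(\frac{2}{(2p+1)(p+2)}+o(1)\Big)\,md\,\log_2\frac1\kappa
\]
points, and at no width can this number be exceeded. For the ReLU the constant is
$2/9$. In particular, at a fixed positive margin the sample size can exceed any
given multiple of the number of parameters. The main step of the upper bound is a
noise stability theorem for networks whose weight directions have frame bound
smaller than $p+2$.
\end{abstract}

\tableofcontents

\section{Introduction and main results}

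\subsection{A null model for interpolation with a margin}

Let $x_1,\dots,x_n\sim\sN(0,I_d)$ and $y_1,\dots,y_n\sim\mathrm{Unif}\{+1,-1\}$
be independent. For an activation $\sigma:\R\to\R$, consider the networks
\begin{equation}\label{eq:class}
\mathcal F_m(\sigma)=\Big\{f(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\sigma(\ip{w_j}{x}):\
\|a\|_1\le m,\ \max_j\|w_j\|_2\le1\Big\}.
\end{equation}
A \emph{$\kappa$-interpolator} is a function $f\in\mathcal F_m(\sigma)$ with
$y_if(x_i)\ge\kappa$ for all $i\le n$. We let $n,d\to\infty$ with
$n/d\to\alpha$, keeping $m$ and $\kappa$ fixed. Thus $\alpha/m$ is the number of
samples per parameter.

Montanari and Zhou \cite{MZ22} studied the empirical distributions of
low-dimensional projections of such data. From their Wasserstein outer bound they
deduced that, for $1$-Lipschitz $\sigma$ and every $m$,
\begin{equation}\label{eq:MZ}
\frac{\alpha}{m}>\frac{2}{\kappa^2}\quad\Longrightarrow\quad
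\text{with high probability there is no $\kappa$-interpolator.}
\end{equation}
(They allow a general weight bound and Lipschitz constant. Both can be absorbed
into $\sigma$ and $\kappa$.) This removed the dimension from the earlier bound
$n\le Cmd\log(d/\kappa)$ of Montanari and Zhong \cite{MZ20}, at the price of a
much worse dependence on $\kappa$. It is also suggested in
\cite[Section 4.3]{MZ22} that interpolation should require as many parameters as
samples, although \cite{MZ20} notes that this fails for a specially designed
saw-like activation when the margin can be arbitrarily small.

For standard activations, the constructions of Baum \cite{Bau88} and of Bubeck,
Eldan, Lee and Mikulincer \cite{BELM20} fit $O(md)$ points. A replica calculation
for wide ReLU networks with output weights $\pm1$ also predicts a bounded number
of samples per parameter \cite{NO24}. Recent work gives a variational formula for
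the spherical perceptron \cite{Ope26}, and describes the projections that broad
classes of algorithms can find \cite{MZ24,HSS26}. We are not aware of a result that
identifies the correct replacement of $2/\kappa^2$ in \eqref{eq:MZ}.

\subsection{Summary of results}

All the asymptotics below are as $\kappa\to0$. The upper bounds hold for every
width $m$, and the lower bounds hold for all large $m$.
\begin{description}
\item[The optimal form of \eqref{eq:MZ}.] The factor $2/\kappa^2$ can be replaced
by $(1+o(1))\log_2(1/\kappa)$ and by nothing asymptotically smaller. If the
$\ell$-th derivative of $\sigma$ is also bounded by one, the optimal constant is
$1/\ell$.
\item[The threshold of the ReLU and of splines.] A spline activation of degree
$p$ stores $(c_p+o(1))\log_2(1/\kappa)$ samples per parameter, where
$c_p=2/((2p+1)(p+2))$.
\item[Noise stability.] A combination of functions $(\ip{w_i}{x}-b_i)_+^p$ with
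unit vectors $w_i$ has a noise stable sign, up to a small tolerance, if
$\sum_iw_iw_i^\top\preceq\lambda I$ for some $\lambda<p+2$. The number of terms is
arbitrary, and the constant $p+2$ is sharp.
\end{description}
Section~\ref{sec:main} states the thresholds. Sections~\ref{sec:outer}
and~\ref{sec:inner} derive them from general outer and inner bounds.
Section~\ref{sec:ideas} explains the arguments and their sources, and the
appendices contain the full proofs.

\subsection*{Notations}
``With high probability'' refers to the limit $n,d\to\infty$. We write $\phi$ for
the standard Gaussian density, $t_+=\max(t,0)$, and $X\in\R^{n\times d}$ for the
matrix with rows $x_i$. The set of $d\times m$ matrices with orthonormal columns
is $O(d,m)$, and $W_2$ is the quadratic Wasserstein distance. Unmarked norms are
Euclidean or operator norms, and $D^lF$ is the $l$-th derivative of $F$. The
positive constants $c,C$ may change from line to line, and $a\asymp b$ means
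$cb\le a\le Cb$.

\section{Main results: Interpolation thresholds}\label{sec:main}

\subsection{The optimal bound over a smoothness class}

For an integer $\ell\ge1$, let $\mathcal S_\ell$ be the set of activations
$\sigma$ such that both $\sigma$ and $\sigma^{(\ell-1)}$ are $1$-Lipschitz. The
class covered by \eqref{eq:MZ} is $\mathcal S_1$.

\begin{thm}[Smoothness classes]\label{thm:class}
Fix $\ell\ge1$ and $\tau>0$. The following hold for all $0<\kappa<\kappa_0(\ell,\tau)$.
\begin{itemize}
\item[(a)] For every $\sigma\in\mathcal S_\ell$ and every $m$, if
$\alpha>(1/\ell+\tau)\,m\log_2(1/\kappa)$, then with high probability there is no
$\kappa$-interpolator.
\item[(b)] There is $\sigma\in\mathcal S_\ell$, depending on $\kappa$, such that
for all large $m$ and $\alpha<(1/\ell-\tau)\,m\log_2(1/\kappa)$, a
$\kappa$-interpolator exists with high probability.
\end{itemize}
\end{thm}

\subsection{The ReLU and other splines}

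We call $\sigma$ a \emph{spline of degree $p$}, for an integer $p\ge1$, if it is
$1$-Lipschitz and
\[
\sigma(t)=\text{(affine function of $t$)}+\sum_{l=1}^L\gamma_l\,(t-\beta_l)_+^p
\]
with $L\ge1$, distinct knots $\beta_l$ and nonzero $\gamma_l$.

\begin{thm}[Splines]\label{thm:spline}
Let $\sigma$ be a spline of degree $p$, let $\tau>0$, and set
\[
c_p=\frac{2}{(2p+1)(p+2)}.
\]
The following hold for all $0<\kappa<\kappa_0(\sigma,\tau)$.
\begin{itemize}
\item[(a)] For every $m$, if $\alpha>(c_p+\tau)\,m\log_2(1/\kappa)$, then with
high probability there is no $\kappa$-interpolator.
\item[(b)] For all large $m$, if $\alpha<(c_p-\tau)\,m\log_2(1/\kappa)$, then a
$\kappa$-interpolator exists with high probability.
\end{itemize}
\end{thm}

\begin{rem}
The ReLU, the leaky ReLU and the hard tanh have degree one, so their constant is
$2/9$. The Huberized ReLU $(t_+^2-(t-1)_+^2)/2$ has constant $1/10$. By part (b),
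for every $C$ there are $\kappa>0$ and $m$ such that ReLU networks separate $Cmd$
points with margin $\kappa$. Hence a condition $n\le Cmd$ with an absolute
constant $C$ is not necessary for interpolation.
\end{rem}

\begin{rem}
In both theorems the width needed in part (b) depends on $\kappa$. The
interpolators classify every sample correctly, but we prove only that they exist
and give no efficient algorithm to find them.
\end{rem}

\section{Outer bounds}\label{sec:outer}

\subsection{Resolution of a network}

We ask how precisely the input of a network must be known in order to predict the
sign of its output. For $f:\R^D\to\R$, $\zeta\ge0$ and $G\sim\sN(0,I_D)$, set
\[
\err_\zeta(f)=\min\big\{\P(f(G)>\zeta),\ \P(f(G)<-\zeta)\big\}.
\]
For $0\prec N\preceq I$, the \emph{$N$-restriction} of $f$ is the random function
\[
f_N(x)=f\big((I-N)^{1/2}z+N^{1/2}x\big),\qquad z\sim\sN(0,I_D).
\]
We call $(I-N)^{1/2}z$ its center. When $N=\delta^2I$ we speak of the restriction
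\emph{at scale $\delta$}. Restricting $f_N$ at scale $\delta$ gives a
$\delta^2N$-restriction of $f$. Moreover,
\begin{equation}\label{eq:err}
\E\,\err_\zeta(f_N)\le\err_\zeta(f),\qquad
\err_{\zeta+\zeta'}(f)\le\err_\zeta(f')+\P(|f(G)-f'(G)|>\zeta').
\end{equation}

\begin{defn}[Resolution exponent]
The activation $\sigma$ \emph{admits the exponent $c_*>0$} if there is a function
$\omega(\kappa)$, tending to $0$ with $\kappa$, with the following property. For
all small $\kappa$, all $m$, and all $f\in\mathcal F_m(\sigma)$ on the input space
$\R^m$, there is $0\prec N\preceq I$ such that
\[
-\tfrac12\log\det N\le(c_*+\omega(\kappa))\,m\log(1/\kappa),\qquad
\E\,\err_{\kappa/4}(f_N)\le\omega(\kappa).
\]
\end{defn}

\begin{prop}\label{prop:transfer}
Let $\sigma$ be $1$-Lipschitz and admit the exponent $c_*$. Let $\tau>0$ and
$\kappa<\kappa_0(c_*,\omega,\tau)$. For every $m$, if
$\alpha>(c_*+\tau)\,m\log_2(1/\kappa)$, then with high probability there is no
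$\kappa$-interpolator.
\end{prop}

\begin{prop}\label{prop:res}
Every $\sigma\in\mathcal S_\ell$ admits the exponent $1/\ell$, with $\omega$
depending only on $\ell$. Every spline of degree $p$ admits the exponent $c_p$.
\end{prop}

These two propositions give part (a) of Theorems~\ref{thm:class}
and~\ref{thm:spline}.

\subsection{Noise stability under a frame bound}

The spline case rests on the next theorem. Let $\mathcal G(p,\lambda)$ be the set
of functions, in any dimension and with any finite number of terms, of the form
\begin{equation}\label{eq:G}
f(x)=\pi(x)+\sum_ia_i(\ip{w_i}{x}-b_i)_+^p,\qquad
\|w_i\|=1,\quad\sum_iw_iw_i^\top\preceq\lambda I,\quad\|a\|_2\le1.
\end{equation}
Here $\pi$ is any polynomial of degree at most $p$, and the $b_i$ are arbitrary.

\begin{thm}[Noise stability]\label{thm:stab}
Fix $p\ge1$ and $1\le\lambda<p+2$. Set $\delta=\exp(-120\log^2\Lambda)$ and
$\zeta=e^{-\Lambda/2}$. Then
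\[
\lim_{\Lambda\to\infty}\ \sup_{f\in\mathcal G(p,\lambda)}\E\,\err_\zeta(f_{\delta^2I})=0.
\]
\end{thm}

\begin{rem}
The scale $\delta=\zeta^{o(1)}$ is much larger than the tolerance $\zeta$. The
statement fails for $\lambda=p+2$. Indeed, $p+2$ parallel terms can form a
B-spline, which is a bump of width $\eps$ and height of order $\eps^p$. Place one
centered bump on each of $D\to\infty$ coordinates and normalize so that
$\|a\|_2=1$. For $\eps=e^{-\sqrt\Lambda}$, the restriction of the sum is nearly a
centered Gaussian with standard deviation of order $\eps^{p+1/2}\gg\zeta$.
\end{rem}

\section{Inner bounds}\label{sec:inner}

Our interpolators are sums of many copies of a small network whose output depends
on a projection of the input at a fine scale $\eps$. Let $U,V$ be independent
standard Gaussians. Given $\tau\in(0,1/100)$ and $\eps\in(0,1/4)$, define $r_0>0$
by $1-r_0^2=\eps^{2-2\tau}$. Let $(U,U')$ be a standard Gaussian pair with
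correlation $r_0$, independent of $V$.

\begin{defn}[Gadget]
A \emph{$(q,\eps,\tau)$-gadget of amplitude $s>0$} is a function
\[
\psi(u,v)=\sum_{l=1}^qa_l\,\sigma(b_lu+b_l'v),\qquad
\|a\|_1\le1,\quad b_l^2+b_l'^2\le1,\quad\Var\psi(U,V)=s^2,
\]
for which there is a bounded continuous function $\chi$ satisfying
\begin{gather*}
\E\,\chi(U,v)=\E\,U\chi(U,v)=0\ \text{ for all }v,\qquad
\E\,\chi(U,V)\psi(U,V)=s,\\
\E\,\chi(U,V)^2\le1+\tau,\qquad\E\,\chi(U,V)\chi(U',V)\le\tau/\log(1/\eps).
\end{gather*}
\end{defn}

\begin{prop}\label{prop:inner}
There is $c(\tau)>0$ with the following property. Suppose that a $1$-Lipschitz
$\sigma$ has a $(q,\eps,\tau)$-gadget of amplitude $s$. Then for all large $m$ and
$\alpha<(1-10\tau)(m/q)\log_2(1/\eps)$, a $c(\tau)s$-interpolator exists with high
probability.
\end{prop}

\begin{proof}[Proof of part (b) of Theorems~\ref{thm:class} and~\ref{thm:spline}]
Fix a small $\tau$ and let $\eps\to0$.

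For Theorem~\ref{thm:class}, take $\sigma(t)=\eps^\ell\cos(t/\eps)$,
$\psi(u,v)=\sigma(u)$ and $\chi=(\psi-\E\psi)/s$. Then $q=1$,
$s^2\sim\eps^{2\ell}/2$, and
\[
\E\,\chi(U,V)\chi(U',V)=\frac{\eps^{2\ell}}{s^2}\,e^{-1/\eps^2}\big(\cosh(r_0/\eps^2)-1\big)
\le3\exp(-\eps^{-2\tau}/2).
\]
The other conditions are immediate, since $\chi$ is even.

For Theorem~\ref{thm:spline}, take $q=p+2$ and
\[
\psi(u,v)=2^{-p-1}\sum_{l=0}^{p+1}(-1)^l\binom{p+1}{l}\sigma(u/2+l\eps v).
\]
This finite difference annihilates polynomials of degree at most $p$. Hence
$\psi(\cdot,v)$ is a sum of B-splines, one at each knot, with width of order
$\eps|v|$ and height of order $(\eps|v|)^p$. They are disjoint when $|v|\le1$.
Therefore
\[
\int|\psi|\,\de u\le C(\eps|v|)^{p+1},\qquad
\int\psi^2\,\de u\le C(\eps|v|)^{2p+1},\qquad
s^2\sim\E\psi^2\asymp\eps^{2p+1}.
\]
Let $\chi_0$ be $\psi/s$ multiplied by a continuous compactly supported cutoff in
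$v$ that equals $1$ on $[-1/\eps,1/\eps]$. Set
\[
\chi(u,v)=\chi_0(u,v)-\E\,\chi_0(U,v)-\sqrt e\,\sin(u)\,\E\,U\chi_0(U,v).
\]
Since $\E\,U\sin U=e^{-1/2}$, the two orthogonality conditions hold. Also
$\|\chi-\chi_0\|_{L^2}\le C\sqrt\eps$ and $\|\chi_0-\psi/s\|_{L^2}\to0$. The
density of $(U,U')$ is at most $\eps^{\tau-1}$, so
\[
\E\,\chi(U,V)\chi(U',V)\le\eps^{\tau-1}\,\E\Big(\int|\chi_0(u,V)|\,\de u\Big)^2+C\sqrt\eps
\le C\eps^\tau.
\]
After multiplying $\chi$ by a factor $1+o(1)$, all the conditions hold.

In both cases $s\asymp\eps^\beta$, with $\beta=\ell$ or $\beta=p+1/2$. Choose
$\eps=C\kappa^{1/\beta}$ so that $c(\tau)s\ge\kappa$.
Proposition~\ref{prop:inner} gives the constant $(1-10\tau-o(1))/(q\beta)$, and
$\tau$ is arbitrary.
\end{proof}

\section{Proof techniques}\label{sec:ideas}

\noindent\textit{From resolution to capacity.} The KL-Wasserstein bound of
\cite{MZ22} covers $O(d,m)$ at a scale $\eps$, which costs about $m\log(1/\eps)$
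per input dimension. Proposition~\ref{prop:transfer} uses an anisotropic cover
adapted to the network, which costs $-\frac12\log\det N$. The double sample
argument of Vapnik and Chervonenkis then transfers accuracy from the Gaussian
measure to the data.

\medskip\noindent\textit{Choosing the resolution.} We choose $N$ by minimizing a
regularized form of the potential behind the radial isotropic position of Barthe
and Forster \cite{Bar98,For02}. Informally, a direction is refined only while
about $p+2$ neurons depend on it. A neuron stops counting once its input is known
to precision $\kappa^{2/(2p+1)}$. These two rules produce the two factors in
$c_p$. The neurons that still count satisfy the frame bound of
Theorem~\ref{thm:stab}.

\medskip\noindent\textit{Noise stability.} Theorem~\ref{thm:stab} is in the spirit
of Peres' theorem on weighted majorities \cite{Per04}, but here the terms are
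dependent and can nearly cancel. The frame bound limits cancellation to clusters
of at most $p+1$ terms, too few to form a bump. We show that the finite
differences of distinct clusters are almost orthogonal, and deduce that one random
restriction fixes the sign with constant probability. We then iterate, as in
regularity lemmas for polynomial threshold functions \cite{DSTW10}.

\medskip\noindent\textit{Inner bound.} As in \cite{BELM20}, we add a few neurons
at a time. The margin of a sample then performs a random walk, which we steer to
the positive half-line with F\"ollmer's drift (see \cite{Leh13}). The total
entropy cost is about $\log2$ per sample, and each gadget can pay
$\alpha^{-1}\log(1/\eps)$. Each step is a second moment argument that treats small
and large overlaps separately, following \cite[Section 3.1]{MZ22}. To reuse the
same data at every step, we employ Subag's idea of improving concentration with
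many nearly orthogonal replicas \cite{Sub18}. The last errors are removed by the
iterative truncation of Lyubarskii and Vershynin \cite{LV10}.

\appendix

\section{Proofs for Section~\ref{sec:outer}: Outer bounds}

\subsection{Proof of Proposition~\ref{prop:transfer}}

By discarding samples we may assume $\alpha=(c_*+\tau)m\log_2(1/\kappa)$. Set
$\zeta=2\omega(\kappa)+\kappa$ and $M=(c_*+\omega(\kappa))m\log(1/\kappa)$.

\medskip\noindent\textbf{Step 1: A short list of classifiers.} We claim that for
large $d$ there is a deterministic set $\mathcal H$ of at most $e^{d(M+2)}$
functions $\R^d\to\{\pm1\}$ such that every $f\in\mathcal F_m(\sigma)$ has some
$h\in\mathcal H$ with
\begin{equation}\label{eq:approx}
\P\big(h(x)f(x)<-\kappa/3\big)\le\zeta,\qquad x\sim\sN(0,I_d).
\end{equation}
Write $f(x)=\bar f(O^\top x)$, where $O\in O(d,m)$ and $\bar f$ is a network on
$\R^m$. These networks form a compact subset of Gaussian $L^2$. Fix a sufficiently
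fine finite net of it, independent of $d$. Each element $f'$ of the net has a
matrix $N$ with $-\frac12\log\det N\le M$. By the definition of $\err$, it also has
a function $h':\R^m\to\{\pm1\}$ such that
$\P(h'(z)f'(z')<-\kappa/4)\le\omega(\kappa)$. Here $z,z'$ are jointly Gaussian
standard vectors with cross-covariance $R=(I-N)^{1/2}$. Their joint law is
nondegenerate, so it depends continuously on $R$ in total variation. Therefore
$h(x)=h'(\tilde O^\top x)$ satisfies \eqref{eq:approx} whenever $f'$ is nearest to
$\bar f$ and $O^\top\tilde O$ lies in a fixed small neighborhood of $R$.

For $\tilde O$ uniform in $O(d,m)$, the matrix $O^\top\tilde O$ has density
proportional to $\det(I-Q^\top Q)^{(d-2m-1)/2}$ on $\{\|Q\|<1\}$
\cite[Proposition 7.3]{Eat89}. So any fixed neighborhood of $R$ has probability at
least $e^{-d(M+1/2)}$ for large $d$. A list of $\lceil e^{d(M+1)}\rceil$
independent copies of $\tilde O$ fails for a given $O$ with probability at most
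$\exp(-e^{d/2})$. A union bound over a fine net of $O(d,m)$, of size $e^{O(d)}$,
shows that some list works for all $O$. This proves the claim.

\medskip\noindent\textbf{Step 2: Accuracy on the sample.} Let $H_2$ be the binary
entropy, and fix $t\in(0,1/2)$ with $(1-H_2(t))(c_*+\tau)>c_*+\tau/2$. Let
$\mathcal E$ be the event that some pair $(f,h)$ with $h\in\mathcal H$ satisfies
\eqref{eq:approx} and has $h(x_i)f(x_i)\le-\kappa$ for at least $tn$ indices
$i\le n$. We show that $\P(\mathcal E)\to0$.

Add $\lceil n/\zeta\rceil$ independent points, for a total of $n'$. On
$\mathcal E$, fix such a pair. By Markov's inequality, with conditional
probability at least $1/2$ at most $3n$ of the new points have $hf<-\kappa/3$.

Apply Lemma~\ref{lem:cover} to all $n'$ points with $r=\kappa\zeta/10$. Its
hypothesis holds with high probability. Since $\zeta\ge\kappa$, it gives a net of
size $e^{Cn}$, where $C$ depends only on $c_*$. We choose this net as a function of
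the unordered sample. If $\varphi$ is the net point nearest to $(f(x_i))_{i\le n'}$,
then $|\varphi_i-f(x_i)|<\kappa/3$ for all but $\zeta n$ indices. For small
$\kappa$, the set $\mathcal D=\{i:h(x_i)\varphi_i<-2\kappa/3\}$ therefore has at
most $5n$ elements, and at least $tn/2$ of them are among the first $n$.

Given the unordered sample, there are at most $e^{Cn}$ candidates for
$\mathcal D$. Under a uniformly random ordering, each has these two properties
with probability at most $2^{5n}(n/n')^{tn/2}$. Hence
$\P(\mathcal E)\le2e^{Cn}2^{5n}\zeta^{tn/2}+o(1)$. This tends to zero if $\kappa$
is small enough.

\medskip\noindent\textbf{Step 3: Counting.} If a $\kappa$-interpolator exists and
$\mathcal E$ fails, some $h\in\mathcal H$ mislabels at most $tn$ samples. This has
probability at most $|\mathcal H|\,2^{-n(1-H_2(t))}$. For small $\kappa$ we have
$M+2\le(c_*+\tau/2)m\log(1/\kappa)$, so the bound tends to zero. \qed

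\subsection{Proof of Proposition~\ref{prop:res}}

Neurons with $w_j=0$ are constant and can be ignored. Set
\[
\hat w_j=w_j/\|w_j\|,\qquad v_j=(1+|a_j|)\hat w_j,\qquad\Lambda=\log^2(1/\kappa).
\]
By Hadamard's inequality and $\|a\|_1\le m$, for $0<s\le1$,
\begin{equation}\label{eq:had}
\log\det\Big(I+s^{-2}\sum_jv_jv_j^\top\Big)\le\sum_j\log\big(1+s^{-2}\|v_j\|^2\big)
\le2m\log(1/s)+Cm.
\end{equation}
In an $N$-restriction, neuron $j$ is a function of $d_j=\ip{\hat w_j}{N^{1/2}x}$.
Suppose that $\sum_{j\in J}N^{1/2}v_jv_j^\top N^{1/2}\preceq MI$. Then the Gaussian
Poincar\'e inequality gives, for locally Lipschitz functions $e_j$,
\begin{equation}\label{eq:poin}
\Var_x\Big(\frac1{\sqrt m}\sum_{j\in J}a_je_j(d_j)\Big)\le\frac Mm\sum_{j\in J}\E_x\,e_j'(d_j)^2.
\end{equation}

\medskip\noindent\textbf{The class $\mathcal S_\ell$.} Take
$s=\kappa^{1/\ell}/\Lambda$ and $N=(I+s^{-2}\sum_jv_jv_j^\top)^{-1}$. Then
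\eqref{eq:poin} holds with $M=s^2$, and $\Var d_j\le s^2$. Let $e_j$ be neuron $j$
minus its Taylor polynomial of degree $\ell-1$ at the center. We have
$|e_j'(t)|\le|t|^{\ell-1}$. So $f_N$ is within $L^2$ distance $Cs^\ell=o(\kappa)$
of a polynomial of degree at most $\ell-1$. By Lemma~\ref{lem:ptf} and
\eqref{eq:err}, $\E\,\err_{\kappa/4}(f_{N/\Lambda^2})=o(1)$. The bound on the
determinant follows from \eqref{eq:had}.

\medskip\noindent\textbf{Splines.} Fix $1<\lambda_0<p+2$, and choose $K$ so that
$\lambda=\lambda_0(1+K^{-2})<p+2$. Constants may now depend on $\sigma$ and
$\lambda_0$. Set
\[
s=\kappa^{2/(2p+1)}/\Lambda,\qquad N_0=\Big(\Lambda^4I+\sum_jv_jv_j^\top\Big)^{-1}.
\]
Let $N$ minimize
\[
\Psi(N)=-\lambda_0\log\det N+\sum_j\log\big(\ip{v_j}{Nv_j}+s^2\big)
\qquad\text{over }0\prec N\preceq N_0.
\]
A minimizer exists because $\Psi\to\infty$ as $\det N\to0$. Write
$\rho_j=\|N^{1/2}v_j\|$ and $\delta_j=\|N^{1/2}\hat w_j\|$. Then
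$\delta_j\le\rho_j\le1$ and $\delta_j\le\Lambda^{-2}$. From $\Psi(N)\le\Psi(N_0)$
and \eqref{eq:had},
\begin{equation}\label{eq:cost}
-\tfrac12\log\det N\le\frac m{\lambda_0}\log(1/s)+Cm\log\Lambda.
\end{equation}
For a unit vector $e$, the matrices $N^{1/2}(I-t\,ee^\top)N^{1/2}$ with $0\le t<1$
are admissible. Differentiating at $t=0$ yields
\begin{equation}\label{eq:frame}
\sum_j\frac{N^{1/2}v_jv_j^\top N^{1/2}}{\rho_j^2+s^2}\preceq\lambda_0I.
\end{equation}

First consider the neurons with $\rho_j<Ks$. By \eqref{eq:frame}, they satisfy
\eqref{eq:poin} with $M=Cs^2$. Let $e_j$ be neuron $j$ minus the polynomial piece
that is active at the center. Then $|e_j'(d_j)|\le C|d_j|^{p-1}$. Moreover
$e_j'(d_j)=0$ unless the $\hat w_j$-coordinate of the center is within $|d_j|$ of
some $\beta_l/\|w_j\|$. That coordinate is independent of $d_j$ and has bounded
density. Averaging over the center, we get
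$\E\,e_j'(d_j)^2\le C\delta_j^{2p-1}\le Cs^{2p-1}$. So these neurons can be
replaced by a polynomial of degree at most $p$, with mean squared error
$Cs^{2p+1}=o(\kappa^2)$.

Next consider the neurons with $\rho_j\ge Ks$. By \eqref{eq:frame}, the unit
vectors $\tilde w_j=N^{1/2}v_j/\rho_j$ satisfy
$\sum_j\tilde w_j\tilde w_j^\top\preceq\lambda I$. Up to an affine function, their
contribution to $f_N$ is
\[
\sum_j\sum_{l\le L}a_{jl}\big(\ip{\tilde w_j}{x}-b_{jl}\big)_+^p,\qquad
|a_{jl}|\le\frac{C|a_j|\delta_j^p}{\sqrt m}\le\frac C{\sqrt m}.
\]
For $l\ne l'$ we have $|b_{jl}-b_{jl'}|\ge c/\delta_j>2\Lambda$. So each $j$ has at
most one term with $|b_{jl}|\le\Lambda$. By Lemma~\ref{lem:BL}(c), the other terms
can be replaced by a polynomial, with $L^2$ error at most $e^{-2\Lambda}=o(\kappa)$.

Thus, up to a mean squared error $o(\kappa^2)$, the function $f_N/C$ belongs to
$\mathcal G(p,\lambda)$. Since $e^{-\Lambda/2}=o(\kappa)$, Theorem~\ref{thm:stab}
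and \eqref{eq:err} give $\E\,\err_{\kappa/4}(f_{\delta^2N})=o(1)$. By
\eqref{eq:cost},
\[
-\tfrac12\log\det(\delta^2N)\le\frac{2m}{(2p+1)\lambda_0}\log(1/\kappa)+Cm\log^2\Lambda.
\]
All the estimates are uniform in $m$ and $f$. Letting $\lambda_0\uparrow p+2$
slowly as $\kappa\to0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:stab}}

In this subsection constants depend only on $p$ and $\lambda$. The symbol $o(1)$
refers to $\Lambda\to\infty$ and is uniform in $f$. The theorem follows from a
weaker statement.

\begin{lem}\label{lem:weak}
Let $f\in\mathcal G(p,\lambda)$ have $|b_i|\le\Lambda$ for all $i$. With probability
at least $c$, its restriction at scale $\Lambda^{-60}$ has $\err_0\le o(1)$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
The class $\mathcal G(p,\lambda)$ is closed under restriction at any scale. Let
$e_t$ be the supremum, over this class, of the expected $\err_{te^{-\Lambda}}$ of
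the restriction at scale $\Lambda^{-60t}$. By Lemma~\ref{lem:BL}(c), any $f$ in the
class is within $L^2$ distance $e^{-2\Lambda}$ of some $f'$ to which
Lemma~\ref{lem:weak} applies. Restrict $f'$ once, and then $t$ more times. By
\eqref{eq:err},
\[
e_{t+1}\le e^{-2\Lambda}+o(1)+(1-c)e_t .
\]
Hence $e_t=o(1)$ for $t=\lceil\log\Lambda\rceil$. Decreasing the scale or increasing
the tolerance cannot increase the expected error.
\end{proof}

We prove Lemma~\ref{lem:weak} in five steps. Set $\eta=\Lambda^{-2}$ and $k=2p+2$.

\subsubsection*{Step 1: Clusters and their amplitudes}

Let $\theta_i=(w_i,b_i)$. Since $t_+^p+(-1)^p(-t)_+^p=t^p$, we may replace any
$\theta_i$ by $-\theta_i$, adjusting $a_i$ and $\pi$. Say that $i$ and $i'$ are
$\rho$-adjacent if $\min_\pm\|\theta_i\pm\theta_{i'}\|\le\rho$. An $\eta$-connected
set of $p+2$ indices would force $\lambda\ge p+2-o(1)$. So each $\eta$-component
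has at most $p+1$ elements.

Within one component, two consecutive thresholds among $\rho_l=\eta(10p)^{-l}$,
$0\le l\le p+1$, induce the same partition into connected parts. We call these
parts \emph{clusters}. If the thresholds are $\rho_l$ and $\rho_{l+1}$, each part
has diameter at most $\rho_l/10$ and distance more than $\rho_l$ from all other
indices.

In cluster $j$, pick a base point $\theta_j^0=(w_j^0,b_j^0)$ and align the signs
of the other points with it. Multiply each $\theta_i$ by a factor $1+O(\eta^2)$,
adjusting $a_i$, so that $\ip{w_i}{w_j^0}=1$. This moves $\theta_i$ by
$O(\eta^2\Lambda)=o(\eta)$. Consequently,
\begin{equation}\label{eq:sep}
\|\theta\pm\theta'\|\ge c\eta\quad
\text{if $\theta,\theta'$ lie in the convex hulls of different clusters.}
\end{equation}
Let $V_j\perp w_j^0$ be the span of the vectors $w_i-w_j^0$ in the cluster. We view
$\nu_j=\sum_ia_i\delta_{\theta_i}$, summed over the cluster, as a signed measure on
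$\theta_j^0+V_j\times\R$. This space has dimension at most $p+1$. We delete the
clusters with $\nu_j=0$. Then $f=\pi+\sum_jf_j$, where
$f_j(x)=\int(\ip wx-b)_+^p\,\nu_j(\de\theta)$.

For $\eps\le1$, define the \emph{amplitude}
\[
A_j(\eps)=\sup\big\{\nu_j(F):\ F\text{ smooth},\
\|D^lF\|_\infty\le\eps^{p-l}\text{ for }0\le l\le p\big\}.
\]
It has three properties.
\begin{itemize}
\item[(A1)] $A_j(\eps)$ is nondecreasing in $\eps$.
\item[(A2)] Let $0<\zeta\le1$. If the weak derivatives of $F$ satisfy
$\|D^lF\|\le M\eps^{p-l}$ for $l\le p$ within distance $\zeta\eps$ of the atoms,
then $|\nu_j(F)|\le CM\zeta^{-p}A_j(\eps)$.
\item[(A3)] If $F$ is smooth and $\|D^lF\|\le M$ for $l\le p$ on the convex hull of
the atoms, then $|\nu_j(F)|\le CM\eps^{-p}A_j(\eps)$.
\end{itemize}
The first is clear. For the second, multiply $F$ by a cutoff and mollify. For the
third, apply (A2) to the interpolating polynomial of Lemma~\ref{lem:atoms}(a).

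\subsubsection*{Step 2: The finite difference of one cluster}

Let $\eps\le\eta^{10}$. Let $z\sim\sN(0,(1-k\eps^2)I)$ and
$g_1,\dots,g_k\sim\sN(0,I)$ be independent. For $e\in\{\pm1\}^k$, the vector
$x_e=z+\eps\sum_le_lg_l$ is standard Gaussian. Write $[e]=\prod_le_l$, and
\[
t(\theta)=\ip wz-b,\qquad\xi(\theta)=(\ip w{g_l})_{l\le k},\qquad
\Phi(t;\xi)=\sum_e[e]\,(t+\ip e\xi)_+^p .
\]
Define
\[
X_j=\sum_e[e]f_j(x_e)=\eps^p\!\int\Phi\big(t(\theta)/\eps;\xi(\theta)\big)\,\nu_j(\de\theta),
\qquad
Y_j=\eps^p\!\int\Phi\big(t(\theta)/\eps;\xi(\theta_j^0)\big)\,\nu_j(\de\theta).
\]
Given $z$, the variable $Y_j$ depends only on $\xi(\theta_j^0)$. It is
conditionally symmetric, because $\Phi$ is odd in $\xi_1$.

Abbreviate $A_j=A_j(\eps)$ and $P_j=\eps\phi(b_j^0)$. For fixed $K\ge1$, let
$\mathcal N_j^K$ be the event that $|t(\theta_i)|\le K\eps$ for some $i$ in cluster
$j$. Set $Y_j^K=Y_j\one\{\mathcal N_j^K,\ |Y_j|\le KA_j\}$.

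\begin{lem}\label{lem:one}
There is $c_0>0$ such that, for fixed $K$ and large $\Lambda$:
\begin{itemize}
\item[(a)] $\P(X_j\ne0)\le CP_j$, $\ \P(\mathcal N_j^K)\le CKP_j$, and
$\P(\{X_j\ne0\}\setminus\mathcal N_j^K)\le CP_j/K^2$.
\item[(b)] $\E(Y_j-Y_j^K)^2\le CP_jA_j^2/K^2$ and $\E(X_j-Y_j)^2=o(P_jA_j^2)$.
\item[(c)] $\E X_j^2\asymp P_jA_j^2$ and $\P(|X_j|\ge c_0A_j)\ge c_0P_j$.
\end{itemize}
\end{lem}

\begin{proof}
Drop the index $j$. Let $\Pi$ be the projector onto $V$, and set
\[
R=1+\|\xi(\theta^0)\|+\|\Pi z\|+\sum_l\|\Pi g_l\|.
\]
The variable $R$ has sub-Gaussian tails. The vectors in its definition are
independent of $t_0=t(\theta^0)$. They determine the affine maps $t(\theta)-t_0$
and $\xi(\theta)$, whose gradients are $O(R)$. The density of $t_0$ at $t$ is at
most $2\phi(b^0)e^{\Lambda|t|}$, and it is at least $c\phi(b^0)$ when
$|t|\le1/\Lambda$. Suppose that, given those vectors, an event $\mathcal E$
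confines $t_0$ to a subset of $[-C\eta R,C\eta R]$ of measure at most
$C\zeta\eps R$. Then
\begin{equation}\label{eq:small}
\E[R^q\one_{\mathcal E}]\le C_q\,\zeta P\qquad\text{for every }q\ge0.
\end{equation}

\emph{Upper bounds.} Since $k>p$, the function $\Phi$ vanishes for
$|t|>\|\xi\|_1$. Hence $\|D^l\Phi\|\le C\|\xi\|^{p-l}$ for $l\le p$. By (A2),
\[
|X|+|Y|\le CAR^p\one_H,\qquad H=\big\{\min_i|t(\theta_i)|\le C\eps R\big\}.
\]
We have $R\ge cK$ on $H\setminus\mathcal N^K$, and $R^p\ge cK$ on $\{Y\ne Y^K\}$.
So \eqref{eq:small} gives (a) and the first bound in (b). It also gives
$\E X^2\le CPA^2$ and $\E X^4\le CPA^4$.

\emph{Comparison of $X$ and $Y$.} Let $\zeta=\eta^{1/(2p)}$. Let $\mathcal E$ be the
event that $|t(\theta_i)/\eps+\ip e{\xi(\theta^0)}|\le C\zeta R$ for some $i$ and
$e$. We have $X-Y=\nu(F)$, where
\[
F=\eps^p\sum_e[e]\big\{(u_e+d_e)_+^p-(u_e)_+^p\big\},\qquad
u_e=t(\theta)/\eps+\ip e{\xi(\theta^0)},\quad d_e=\ip e{\xi(\theta)-\xi(\theta^0)}.
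\]
Within distance $\zeta\eps$ of an atom, $|d_e|\le C\eta R$ and
$\|Dd_e\|\le CR\le C\eta R/\eps$. Outside $\mathcal E$, the functions $u_e$ and
$u_e+d_e$ have the same constant sign on such a ball. If this sign is the same for
all $e$, then $F=0$ there. Otherwise $|u_e|\le CR$ for all $e$, and so
$\|D^lF\|\le C\eta R^p\eps^{p-l}$. By (A2),
\[
|X-Y|\le CAR^p(\eta^{1/2}\one_H+\one_{\mathcal E}).
\]
Now \eqref{eq:small} completes (b).

\emph{Lower bounds.} Let $\mu=\eps^p\sum_ia_i\delta_{(\theta_i-\theta^0)/\eps}$. In
the notation of Lemma~\ref{lem:atoms}, $\|\mu\|_*=A$. View $Y$ as a function of
$T=t_0/\eps$. By Plancherel's identity,
\[
\E\int Y^2\,\de T=c\int\E|\hat\Phi(\omega;\xi(\theta^0))|^2\ \E|\hat\mu(\omega\Pi z,-\omega)|^2\,\de\omega,
\qquad|\hat\Phi(\omega;\xi)|=\frac{2^kp!}{|\omega|^{p+1}}\prod_l|\sin(\omega\xi_l)|.
\]
Restrict the integral to $\omega\in[1,2]$. For $\omega$ uniform there, the point
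$(\omega\Pi z,-\omega)$ has a density that is bounded below on a fixed ball of
$V\times\R$. By Lemma~\ref{lem:atoms}(b), $\E\int Y^2\,\de T\ge cA^2$. The event
$R>\sqrt\Lambda$ contributes $o(A^2)$, since $\int Y^2\,\de T\le CA^2R^{2p+1}$. On
its complement, $Y$ is supported in $|t_0|\le1/\Lambda$, where the density of $T$
is at least $cP$. So $\E Y^2\ge cPA^2$, and by (b) also $\E X^2\ge cPA^2$.

By (a), the event $|X|<c_0A$ contributes at most $Cc_0^2PA^2$ to $\E X^2$. For
small $c_0$, the last claim follows from the Cauchy--Schwarz inequality and
$\E X^4\le CPA^4$.
\end{proof}

\subsubsection*{Step 3: Sums over clusters}

For a set $J$ of clusters, let
\[
S_J=\sum_{j\in J}X_j,\qquad P_J=\sum_{j\in J}P_j,\qquad
v_J=\sum_{j\in J}P_jA_j^2,\qquad A_J=\max_{j\in J}A_j.
\]

\begin{lem}\label{lem:sum}
For fixed $K$ and large $\Lambda$:
\begin{itemize}
\item[(a)] $\E S_J^2\asymp v_J$.
\item[(b)] $S_J=S'+S''$, where $\E S''^2\le Cv_J/K^2$ and
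$\E S'^4\le C_Kv_J(v_J+A_J^2)$.
\item[(c)] $\sum_{j\ne j'\in J}\P(\mathcal N_j^K\cap\mathcal N_{j'}^K)\le CK^2P_J^2+o(P_J)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $j\ne j'$, $Z\in\{X_j,Y_j\}$ and $Z'\in\{X_{j'},Y_{j'}\}$. Let $r_{jj'}$ be
the largest $|\ip{w_i}{w_{i'}}|$ between the two clusters. We claim that
\begin{equation}\label{eq:orth}
|\E ZZ'|\le o(1)\,r_{jj'}^2\sqrt{P_jP_{j'}}\,A_jA_{j'}.
\end{equation}
We have $\E ZZ'=\iint\Gamma(\theta,\theta')\,\nu_j(\de\theta)\nu_{j'}(\de\theta')$, with
\[
\Gamma=\sum_{e,e'}[e][e']\,Q\big(\rho_0+\eps^2\rho\ip e{e'}\big)
=(4\eps^2\rho)^k\,\E\,Q^{(k)}(\rho_0+\eps^2\rho U).
\]
Here $U$ is a sum of $k$ independent uniform variables on $[-1,1]$, and
$\rho_0=(1-k\eps^2)\ip w{w'}$. The number $\rho$ is $\ip w{w'}$, with $w$ replaced
by $w_j^0$ if $Z=Y_j$, and likewise for $w'$. Finally
$Q(u)=\E(G-b)_+^p(G'-b')_+^p$ for a centered Gaussian pair with covariance $u$. The
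variance of $G$ is $\|w\|^2$ if $Z=X_j$, and $(1-k\eps^2)\|w\|^2+k\eps^2$ if
$Z=Y_j$. The variance of $G'$ is defined in the same way.

By Gaussian integration by parts, $Q^{(p+1)}$ equals $(p!)^2$ times the density of
$(G,G')$ at $(b,b')$. Let $r$ be the correlation of the pair, and let
$\bar b,\bar b'$ be $b,b'$ divided by the standard deviations. By symmetry assume
$r\ge0$. On the two convex hulls, \eqref{eq:sep} gives
$\max\{1-r,(\bar b-\bar b')^2\}\ge c\eta^2$. The standardized density is
\[
\frac1{2\pi\sqrt{1-r^2}}\exp\Big(-\frac{(\bar b-\bar b')^2}{4(1-r)}-\frac{(\bar b+\bar b')^2}{4(1+r)}\Big)
\le C\sqrt{\frac{\phi(\bar b)\phi(\bar b')}{1-r}}\,\exp\Big(-\frac{(\bar b-\bar b')^2}{8(1-r)}\Big).
\]
Each derivative in the covariance, the variances or the biases multiplies this
bound by at most $C\Lambda^3(1-r)^{-2}$. So the derivatives of order $q$ are at
most $C\eta^{-6q-1}(\phi(b_j^0)\phi(b_{j'}^0))^{1/2}$, and they extend continuously
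to $r=1$.

Differentiate $\Gamma$ up to $p$ times in each of $\theta$ and $\theta'$. This
takes at most $(k-p-1)+2p=3p+1$ derivatives of the density. It leaves a factor
$|\rho|^{k-2p}\le r_{jj'}^2$. Applying (A3) in each variable, we get
\[
|\E ZZ'|\le C\eps^{2p+3}\eta^{-18p-7}\,r_{jj'}^2\sqrt{P_jP_{j'}}\,A_jA_{j'}.
\]
Since $\eps\le\eta^{10}$, this proves \eqref{eq:orth}. The frame bound gives
$\sum_{j'}r_{jj'}^2\le C$. So the cross terms sum to $o(v_J)$, and (a) follows from
Lemma~\ref{lem:one}(c).

(b) Take $S'=\sum_{j\in J}Y_j^K$. By \eqref{eq:orth} and Lemma~\ref{lem:one}(b),
$\E(\sum_J(X_j-Y_j))^2=o(v_J)$. Given $z$, the variables $Y_j-Y_j^K$ are centered.
So Lemma~\ref{lem:BL}(b) gives $\E(\sum_J(Y_j-Y_j^K))^2\le Cv_J/K^2$.

For $|u|\le1/A_J$, apply Lemma~\ref{lem:BL}(a) first to the $g_l$ and then to $z$.
In the second application, bound $\one_{\mathcal N_j^K}$ by the sum of the
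indicators of $|t(\theta_i)|\le K\eps$. This gives
\[
\E e^{uS'}\le\E\exp\Big(CK^2u^2\sum_{j\in J}A_j^2\one_{\mathcal N_j^K}\Big)\le\exp(C_Ku^2v_J).
\]
Use $u^4S'^4/24\le\cosh(uS')-1$ with $u^{-2}=v_J+A_J^2$ to bound the fourth moment.

(c) Take $i,i'$ in different clusters, with their original unit normalization, and
let $r=\ip{w_i}{w_{i'}}$. Assume $r\ge0$ by symmetry. If $r\le\Lambda^{-2}$, the
joint density of $(t(\theta_i),t(\theta_{i'}))$ on $[-2K\eps,2K\eps]^2$ is at most
$C\phi(b_i)\phi(b_{i'})$. These pairs contribute $CK^2P_J^2$.

For each $i$ there are at most $\lambda\Lambda^4$ other indices $i'$. The
conditional density of $\ip{w_{i'}}z$ at $u'$, given $\ip{w_i}z=u$, is at most
$C/\max\{\sqrt{1-r^2},|u'-ru|\}$. By \eqref{eq:sep}, this is at most $C/\eta$ when
$u,u'$ are within $2K\eps$ of $b_i,b_{i'}$. So these pairs contribute at most
$CK^2\Lambda^4(\eps/\eta)P_J=o(P_J)$.
\end{proof}

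\subsubsection*{Step 4: Anti-concentration}

Now fix $\eps=\eta^{10}$, and let $\vartheta\in(0,1)$ be a small constant chosen
below. If $\sum_jP_j\le\vartheta$, set $A_*=0$. Otherwise choose $A_*>0$, by
continuity, such that
\[
\sum_jP_j\min\{1,A_j^2/A_*^2\}=\vartheta.
\]
Call a cluster \emph{large} if $A_j\ge A_*$, and \emph{small} otherwise. We claim
that if $A_*>0$, then
\begin{equation}\label{eq:anti}
\P(|f(G)|\ge c_1A_*)\ge c_1
\end{equation}
for a constant $c_1>0$. Since $\sum_jX_j=\sum_e[e]f(x_e)$, it suffices to prove such
a bound for $\sum_jX_j$. Rescale so that $A_*=1$. Let $P_*$ be the sum of $P_j$ over
the large clusters.

\medskip\noindent\textbf{Case (i): $P_*\le c_2\vartheta$}, with $c_2\le1/2$ to be
chosen. Let $S$ be the sum over the small clusters. By Lemma~\ref{lem:sum} with a
large constant $K$,
\[
\E SS'\ge c\vartheta,\qquad\E S^2+\E S'^2+\E S'^4\le C\vartheta.
\]
For small $c'$, the event $|S|<c'\sqrt\vartheta$ contributes at most $c\vartheta/2$
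to $\E SS'$. By H\"older's inequality,
\[
c\vartheta/2\le C\vartheta^{3/4}\,\P(|S|\ge c'\sqrt\vartheta)^{1/4}.
\]
So this probability is at least $c\vartheta$, with $c$ independent of $\vartheta$
and $c_2$. Some large cluster has $X_j\ne0$ with probability at most
$Cc_2\vartheta$. Fixing $c_2$ small proves the claim in this case.

\medskip\noindent\textbf{Case (ii): $P_*>c_2\vartheta$.} For $L\ge1$, let
$J=\{j:A_j\ge1/L\}$. Then $P_J\le L^2\vartheta$ and $v_{J^c}\le\vartheta$. For a
large cluster $j$, consider the event that $|X_j|\ge c_0$, that
$\mathcal N_j^{K'}$ occurs, and that $\mathcal N_{j'}^{K'}$ occurs for no other
$j'\in J$. These events are disjoint. Remove from their union the event that some
$j'\in J$ has $X_{j'}\ne0$ outside $\mathcal N_{j'}^{K'}$, and also the event
$|S_{J^c}|\ge c_0/2$. On what remains, $|\sum_jX_j|\ge c_0/2$. By
Lemmas~\ref{lem:one} and~\ref{lem:sum}, its probability is at least
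\[
\vartheta\Big(c_0c_2-\frac C{K^2}-C_K(L^{-2}+\vartheta)-\frac{CL^2}{K'^2}-CK'^2L^4\vartheta-o(1)\Big).
\]
Choose $K$, $L$, $K'$ and $\vartheta$ in this order, so that the bracket exceeds
$c_0c_2/2$ for large $\Lambda$. This proves \eqref{eq:anti}.

\subsubsection*{Step 5: Proof of Lemma~\ref{lem:weak}}

Restrict $f$ at scale $\delta_1=\sqrt{2k}\,\eps^2$. The sign of $\ip{w_i}x-b_i$
differs from its sign at the center with probability at most
$C\delta_1\phi(b_i)$. The large clusters have $\sum\eps\phi(b_j^0)\le\vartheta$.
So, except with probability $C\eps$, they agree with a polynomial of degree at most
$p$ that is determined by the center.

Let $F$ be the restriction of the sum of the small clusters, and let $W_r$ be the
squared norm of its Hermite component of degree $r$. For independent standard
Gaussian vectors $g_l^\pm$, inclusion--exclusion gives
\[
\E\Big(\sum_e[e]\,F\Big(\frac1{\sqrt k}\sum_lg_l^{e_l}\Big)\Big)^2
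=2^k\sum_rW_r\,s_{r,k}\ge c\sum_{r\ge k}W_r.
\]
Here $s_{r,k}$ is the probability that a random map from $r$ elements to $k$
elements is onto. Rewrite $g_l^\pm$ in terms of their sum and difference. After
averaging over the center, the left side is the second moment of the sum of the
$X_j$ over the small clusters, with $\eps^2$ in place of $\eps$. By
Lemma~\ref{lem:sum}(a) and (A1), it is at most
\[
C\sum_{j\text{ small}}\eps^2\phi(b_j^0)A_j(\eps^2)^2\le C\eps A_*^2.
\]
So there is a polynomial $\pi'$ of degree less than $k$, depending on the center,
that is within $\eps^{1/3}A_*$ of the restricted $f$ with probability $1-o(1)$.

Restrict again at scale $\eps/\sqrt{2k}$. The total scale is
$\eps^3=\Lambda^{-60}$. By Lemma~\ref{lem:ptf}, with probability $1-o(1)$ each of
the events $\{\pm\pi'>c_1A_*/2\}$ now has conditional probability within $o(1)$ of
$0$ or $1$. If $A_*=0$, the lemma follows at once. If $A_*>0$, then
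\eqref{eq:anti} shows that, with probability at least $c_1-o(1)$, one of the two
events has conditional probability $1-o(1)$. Outside a further event of probability
$o(1)$, the function $f$ then has the corresponding sign with conditional
probability $1-o(1)$. \qed

\section{Proofs for Section~\ref{sec:inner}: Inner bounds}

\subsection{Projection pursuit with data-dependent side information}

\begin{lem}\label{lem:step}
Let $\nu$ be a law with finite second moment on a closed set
$\mathcal T\subseteq\R^D$. Let $h:\mathcal T\times\R\to[-1/2,1/2]$ be continuous,
with $\E\,h(T,U)=\E\,Uh(T,U)=0$ for each fixed $T$. Set
$P=(1+h)\,(\nu\otimes\sN(0,1))$. Let $T\sim\nu$ be independent of a standard
Gaussian pair $(U,U')$ with correlation $r_0\in(0,1)$, and assume
\[
\alpha\,\E\,h(T,U)h(T,U')<\frac{r_0^2}4,\qquad
\alpha\,D_{\rm KL}\big(P\,\|\,\nu\otimes\sN(0,1)\big)<-\frac12\log(1-r_0^2).
\]
Let $T_1,\dots,T_n\in\mathcal T$ depend arbitrarily on $X$, with empirical law
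converging to $\nu$ in $W_2$, in probability. Then there are random unit vectors
$w$ such that the empirical law of $(T_i,\ip w{x_i})_{i\le n}$ converges to $P$ in
the same sense.
\end{lem}

\begin{proof}
First let the $T_i$ be deterministic. Fix $\zeta>0$. Fix $D'$ larger than the
divergence above, with $\alpha D'<-\frac12\log(1-r_0^2)$. Let $\hat P_w$ be the
empirical law in the statement. Define $L(w)=\prod_i(1+h(T_i,\ip w{x_i}))$ if this
product is at most $e^{nD'}$ and $W_2(\hat P_w,P)\le\zeta$. Otherwise set
$L(w)=0$. Let $Z$ be the average of $L$ over the unit sphere. The law of large
numbers under the tilted product measure gives $\E Z\to1$.

Let $r=\ip w{w'}$. The Hermite expansion of $h(T_i,\cdot)$ starts at degree two.
So for $|r|\le r_0$ its covariance at correlation $r$ is at most $(r/r_0)^2$ times
its covariance at correlation $r_0$. Hence, for large $n$,
\[
\E L(w)L(w')\le e^{dr^2/4}\ \text{ if }|r|\le r_0,\qquad
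\E L(w)L(w')\le e^{nD'}\ \text{ for all }r.
\]
For uniform $w,w'$, the overlap $r$ has density at most
$C\sqrt d\,(1-r^2)^{(d-3)/2}$. Therefore $\E Z^2\le C$. For every fixed integer
$J$, the pairs with $|r|>1/J$ contribute $o(1)$ to $\E Z^2$. By the Paley--Zygmund
and Markov inequalities, with probability at least $c$ we have $Z\ge1/2$ and those
pairs carry a fraction $o(1)$ of $Z^2$. On this event, sampling from $L/Z$ produces
unit vectors $w_1,\dots,w_J$ with $W_2(\hat P_{w_j},P)\le\zeta$ and with Gram matrix
at most $2I$.

Let $F(X)$ be the minimum of $J^{-1}\sum_jW_2(\hat P_{w_j},P)$ over all tuples of
unit vectors with Gram matrix at most $2I$. For such tuples,
\[
\frac1J\sum_j\frac{\|(X-X')w_j\|}{\sqrt n}\le\sqrt{\frac2{Jn}}\,\|X-X'\|_{\rm F}.
\]
So $F$ is $\sqrt{2/(Jn)}$-Lipschitz, and $\P(F\le\zeta)\ge c$. Gaussian
concentration gives $\P(F>2\zeta)\le e^{-J\zeta^2n/20}$ for large $n$.

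Now fix one deterministic sequence $T^\circ$ whose empirical law tends to $\nu$ in
$W_2$. Its permutations lie in a ball of radius $O(\sqrt n)$ in $\R^{nD}$. So they
contain a $\zeta\sqrt n$-net of size $e^{Cn}$, with $C$ independent of $J$. For $J$
large, with high probability every element of the net has a vector $w$ with
$W_2(\hat P_w,P)\le2\zeta$. With high probability the random sequence $T$ is within
$\zeta\sqrt n$ of a permutation of $T^\circ$. It then has a vector $w$ with
$W_2(\hat P_w,P)\le4\zeta$. Since $\zeta$ is arbitrary, a minimizing $w$ proves the
lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:inner}}

The gadget is fixed. Here $o(1)$ refers to $m\to\infty$, and $\tilde O$ hides powers
of $\log m$ and constants that depend on the gadget and on $\tau$. We replace
$\sigma$ by $\sigma-\sigma(0)$ and build a network with at most $m-1$ neurons and
$\|a\|_1\le m/2$. One more neuron, with $w=0$, converts it into an element of
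\eqref{eq:class}. Set
\[
K=\lfloor(m-3)/q\rfloor,\qquad H=\log2+3\tau,\qquad\bar\psi=(\psi-\E\psi)/s.
\]

\medskip\noindent\textbf{Step 1: A controlled random walk.} Choose $c_\tau>0$ with
$\P(U\ge2c_\tau)\ge e^{-\tau}/2$. Let $\Upsilon:\R\to[0,1]$ be smooth, equal to $1$
on $(-\infty,c_\tau]$ and to $0$ on $[2c_\tau,\infty)$. For $t\in[0,1]$ define
\[
\varphi(t,x)=\E\exp\big(-(\log m)^2\,\Upsilon(x+\sqrt{1-t}\,U)\big),\qquad
b=\partial_x\log\varphi.
\]
Then $\varphi\le1$, $\varphi(0,0)\ge e^{-\tau}/2$ and
$\partial_t\varphi+\frac12\partial_x^2\varphi=0$. Every derivative of $\varphi$ of
fixed order is $\tilde O(\varphi)$.

We construct a random vector $(y,v_1,\dots,v_K,u_1,u_2,\dots)$. The label $y$ is
uniform, and the $v_j$ are independent standard Gaussians. Start from $t_0=S_0=0$.
At step $j$, write $b_j=b(t_{j-1},S_{j-1})$ and define the deterministic numbers
\[
\Delta_j=\min\Big\{1-t_{j-1},\ \frac{H}{K(\E b_j^2/2+\tau)}\Big\},\qquad t_j=t_{j-1}+\Delta_j.
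\]
Choose deterministic signs $e_j$ greedily, so that all partial sums of
$e_j\sqrt{\Delta_j}$ are at most $\max_j\sqrt{\Delta_j}=O(m^{-1/2})$ in absolute
value. Given all the previous variables, draw $u_j$ with density $(1+h_j)\phi$ and
update the walk, where
\[
h_j=ye_j\sqrt{\Delta_j}\,b_j\,\chi(u_j,v_j),\qquad
S_j=S_{j-1}+ye_j\sqrt{\Delta_j}\,\bar\psi(u_j,v_j).
\]
This is well defined because $|h_j|=\tilde O(m^{-1/2})$. Stop at the first step $J$
with $t_J=1$ or $J=K$.

The variable $v_j$ is independent of $(y,S_{j-1})$. Given $(y,S_{j-1})$, the
increment of the walk has mean $\Delta_jb_j$ and second moment
$\Delta_j+\tilde O(\Delta_j^{3/2})$. It is sub-Gaussian at scale
$O(\sqrt{\Delta_j})$. The operator $\partial_t+b\,\partial_x+\frac12\partial_x^2$
maps $\log\varphi$ to $b^2/2$ and $1/\varphi$ to $0$. Taylor's formula therefore
gives
\begin{align*}
\E\log\varphi(t_j,S_j)&=\E\log\varphi(t_{j-1},S_{j-1})+\Delta_j\,\E b_j^2/2+\tilde O(\Delta_j^{3/2}),\\
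\E\,\varphi(t_j,S_j)^{-1}&=\big(1+\tilde O(\Delta_j^{3/2})\big)\,\E\,\varphi(t_{j-1},S_{j-1})^{-1}.
\end{align*}
The errors sum to $\tilde O(m^{-1/2})$. The first identity yields
\[
\sum_{j\le J}\Delta_j(\E b_j^2/2+\tau)\le\log2+2\tau+o(1)<H.
\]
If $t_J<1$, this sum would have $K$ terms, each equal to $H/K$. Hence $t_J=1$. The
second identity and Markov's inequality now give
\begin{equation}\label{eq:fail}
\P(S_J\le c_\tau)\le3e^{-(\log m)^2}.
\end{equation}

\medskip\noindent\textbf{Step 2: Realizing the walk on the data.} Use the first $K$
coordinates of $x_i$ as its variables $v_1,\dots,v_K$. Apply Lemma~\ref{lem:step}
successively to the matrix formed by the other $d-K$ coordinates. At step $j$, take
$T=(y,v_1,\dots,v_K,u_1,\dots,u_{j-1})$ and $h=h_j$. Since
$\Delta_j\E b_j^2\le2H/K$, the gadget conditions give, for large $m$,
\begin{align*}
\alpha\,\E\,h(T,U)h(T,U')&\le\frac{2\alpha H\tau}{K\log(1/\eps)}\le3\tau<\frac{r_0^2}4,\\
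\alpha D_{\rm KL}&\le(1+o(1))(1+\tau)\frac{\alpha H}K<(1-\tau)\log\frac1\eps=-\frac12\log(1-r_0^2).
\end{align*}
So the lemma applies. We obtain unit vectors $w_1,\dots,w_J$ such that, with
$u_j=\ip{w_j}{x}$, the empirical law of $(y,v,u)$ converges in $W_2$ to the law of
Step 1. The network
\[
f_0(x)=\frac1{100}\sum_{j\le J}e_j\sqrt{\Delta_j}\,\psi(u_j,v_j)
\]
has at most $m-3$ neurons. Its weight vectors have norm at most one, and
$\|a\|_1\le\sqrt{mK}/100\le m/100$. By the choice of signs,
$yf_0=(s/100)(S_J+o(1))$ uniformly.

\medskip\noindent\textbf{Step 3: Removing the errors.} Let $\mathcal I$ be the set of
samples with $S_J\le c_\tau$. Put $\sigma_*(R)=\max_{|t|\le R}|\sigma(t)|$, and fix
$R_0$ with $\sigma_*(R_0)>0$. Let $R_i$ be $R_0$ plus the largest absolute value of
a preactivation of $f_0$ at $x_i$. Then
\[
|f_0(x_i)|\le\sqrt m\,\sigma_*(R_i)/100.
\]
Under the limit law each $u_j$ has density at most $2\phi$. So \eqref{eq:fail},
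convergence in $W_2$ and the Cauchy--Schwarz inequality show that, for large $m$,
with high probability
\[
|\mathcal I|\le\lfloor d/m\rfloor,\qquad\sum_{i\in\mathcal I}R_i^2\le d/m^4.
\]
For $i\in\mathcal I$, choose $z_i$ with $|z_i|\le R_i$ and
$|\sigma(z_i)|=\sigma_*(R_i)$. Let $z^\pm\in\R^n$ have the entries $z_i$ at those
$i\in\mathcal I$ with $\pm y_i\sigma(z_i)>0$, and zeros elsewhere.

For large $m$, the hypothesis of Lemma~\ref{lem:fix} with $k=\lfloor d/m\rfloor$
holds with high probability. This follows from the Gaussian singular value bounds
\cite[Chapter 4]{Ver18} and a union bound, since $k\log(en/k)/d=o(1)$. So there are
vectors $w^\pm$ with $\|w^\pm\|\le1$ and $\|Xw^\pm-z^\pm\|_\infty\le1/m$. Set
\[
f(x)=f_0(x)+\frac{\sqrt m}5\big(\sigma(\ip{w^+}x)-\sigma(\ip{w^-}x)\big).
\]
This network has at most $m-1$ neurons and $\|a\|_1\le m/2$. Outside $\mathcal I$,
the output changes by at most $m^{-1/2}$. On $\mathcal I$, the margin is at least
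$\sqrt m\,\sigma_*(R_0)/6-m^{-1/2}$. For large $m$, all the margins therefore exceed
$c_\tau s/200$. \qed

\section{Auxiliary lemmas}

\begin{lem}[A crude covering bound]\label{lem:cover}
Let $\sigma$ be $1$-Lipschitz, $\|X\|\le3\sqrt n$ and $r\le1/2$. The set
$\{(f(x_i))_{i\le n}:f\in\mathcal F_m(\sigma)\}$ has an $r\sqrt n$-net whose
log-cardinality is at most $Cmd\log(1/r)+C(m,\sigma,r)$, with $C$ absolute.
\end{lem}

\begin{proof}
Let $\bar w$ be the point nearest to $w$ in an $r^2$-net of the unit ball, of size
$(3/r^2)^d$. Write $f=f_0+f_1$, where $f_0$ has the weights $\bar w_j$. By
discretizing $a$, the vectors $f_0$ have an $(r\sqrt n/2)$-net of the stated size.

Let $g\sim\sN(0,I_n)$ and fix $\bar w$. Consider the supremum of
$|\ip g{\sigma(Xw)-\sigma(X\bar w)}|$ over $\|w-\bar w\|\le r^2$. By the
Sudakov--Fernique inequality its mean is at most $Cr^2\sqrt{nd}$. It is also
$3r^2\sqrt n$-Lipschitz in $g$. So its maximum over $\bar w$ has mean at most
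$Cr^2\sqrt{nd\log(1/r)}$. The Gaussian width of the set of vectors $f_1$ is at most
$\sqrt m$ times this number. By Sudakov's minoration, that set has an
$(r\sqrt n/2)$-net of log-cardinality at most $Cmd\,r^2\log(1/r)$. See
\cite[Chapter 7]{Ver18} for both inequalities.
\end{proof}

\begin{lem}[Kane \cite{Kan11}]\label{lem:ptf}
Let $\pi$ be a polynomial of degree at most $k$. Let $q$ be the probability that its
restriction at scale $\delta$ is positive, given the center. Then
$\E\min\{q,1-q\}\le Ck\delta$.
\end{lem}

\begin{proof}
The left side is at most the probability that $\one\{\pi>0\}$ differs at two
standard Gaussian vectors with correlation $1-\delta^2=\cos\beta$. Along the circle
$t\mapsto G\cos t+G'\sin t$, this indicator changes value at most $2k$ times, apart
from isolated points. By stationarity in $t$, the probability is at most $Ck\beta$.
\end{proof}

\begin{lem}[Consequences of a frame bound]\label{lem:BL}
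Let the $w_i$ be unit vectors with $\sum_iw_iw_i^\top\preceq\lambda I$. Let
$\xi_i=(\ip{w_i}{g_l})_{l\le k}$, where the $g_l$ are independent standard Gaussian
vectors.
\begin{itemize}
\item[(a)] $\E\prod_iF_i(\xi_i)\le\prod_i(\E F_i(\xi_i)^\lambda)^{1/\lambda}$ for all
$F_i\ge0$.
\item[(b)] $\Var\sum_iF_i(\xi_i)\le\lambda\sum_i\Var F_i(\xi_i)$.
\item[(c)] Suppose that $\|a\|_2\le C$ and $|b_i|>\Lambda$ for all $i$, where
$\Lambda$ is large in terms of $p,\lambda,C$. Then
$\sum_ia_i(\ip{w_i}x-b_i)_+^p$ is within $L^2$ distance $e^{-2\Lambda}$ of a
polynomial of degree at most $p$.
\end{itemize}
\end{lem}

\begin{proof}
The covariance of $(\xi_i)_i$ is at most $\lambda I$, so (a) is the Gaussian
Brascamp--Lieb inequality in the form of \cite[Theorem 1]{CDP15}. For (b), expand in
Hermite polynomials and note that every Hadamard power of the Gram matrix has norm
at most $\lambda$. For (c), replace the $i$-th term by $0$ if $b_i>0$, and by
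$a_i(\ip{w_i}x-b_i)^p$ otherwise. By (b), the total error has variance at most
$\lambda C^2\,\E(U-\Lambda)_+^{2p}\le e^{-4\Lambda}$. Add its mean to the polynomial.
\end{proof}

\begin{lem}[Measures with few atoms]\label{lem:atoms}
For a signed measure $\mu$ on $\R^D$, let
$\|\mu\|_*=\sup\{\mu(F):\|D^lF\|_\infty\le1\text{ for }0\le l\le p\}$.
\begin{itemize}
\item[(a)] Let $\theta_0,\dots,\theta_r$, with $r\le p$, have diameter at most $R$.
Suppose that $\|D^lF\|\le M$ on their convex hull for $l\le p$. Then $F$ agrees at
these points with a polynomial in $\theta-\theta_0$ of degree at most $p$, whose
coefficients are at most $C(p,D,R)M$.
\item[(b)] Let $B\subset\R^D$ be an open ball. Every $\mu$ with at most $p+1$ atoms
satisfies $\|\mu\|_*\le C(p,D,B)\,\|\hat\mu\|_{L^2(B)}$.
\end{itemize}
\end{lem}

\begin{proof}
For (a), take the Kergin interpolant. By Micchelli's formula \cite{Mic80} it equals
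\[
\sum_{l=0}^r\int D^lF(s_0\theta_0+\dots+s_l\theta_l)[\theta-\theta_0,\dots,\theta-\theta_{l-1}]\,\de s_1\cdots\de s_l,
\]
where the integral is over $s_i\ge0$ with $s_0+\dots+s_l=1$.

If (b) fails, there are measures $\mu_n$ with $\|\mu_n\|_*=1$ and $\hat\mu_n\to0$ in
$L^2(B)$. Along a subsequence, their atoms split into groups of bounded diameter
whose mutual distances diverge. Using cutoffs, we see that each group has norm at
most $C$. Some group has norm at least $1/(p+1)$. Translating $\mu_n$ does not
change $|\hat\mu_n|$, so we may assume that this group stays bounded. Along a
further subsequence it converges to a compactly supported distribution
$\mu_\infty$. By (a), one of its moments of degree at most $p$ stays away from zero,
so $\mu_\infty\ne0$.

Let $F$ be the Fourier transform of a smooth function compactly supported in $B$.
Then $\mu_n(F)\to0$. Since $F$ and its derivatives decay, the other groups
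contribute $o(1)$. Hence $\mu_\infty(F)=0$. So the entire function $\hat\mu_\infty$
vanishes on $B$, which is a contradiction.
\end{proof}

\begin{lem}[Fitting a sparse vector]\label{lem:fix}
Suppose that $\|X_{\mathcal I}X_{\mathcal I}^\top/d-I\|\le1/10$ for every set
$\mathcal I$ of at most $2k$ rows. If $z\in\R^n$ has at most $k$ nonzero entries,
then there is $w$ with $\|w\|\le2\|z\|/\sqrt d$ and
$\|Xw-z\|_\infty\le\|z\|/\sqrt k$.
\end{lem}

\begin{proof}
The vector $w_1=X^\top z/d$ has norm at most $1.1\|z\|/\sqrt d$. On any $k$
coordinates, the residual $z-Xw_1$ has norm at most $\|z\|/10$. Let $z'$ retain its
$k$ largest entries in absolute value. Then $\|z'\|\le\|z\|/10$, and the other
entries are at most $\|z\|/(10\sqrt k)$ in absolute value. Repeat with $z'$ in place
of $z$, and sum the resulting geometric series.
\end{proof}

\end{document}
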